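# A Note on Lempel–Ziv Parsing of Predictable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many phrases the LZ77 parse of a sequence can have, in terms of the sequence's $k$th-order empirical predictability. Suppose a sequence of length $n$ over an alphabet of size $\sigma\ge2$ can be predicted from contexts of length $k\ge1$ with at most $m\ge1$ mistakes, and let $N=\sigma^k/k$. We show that the worst-case number of phrases is $m\,\alpha(\lceil m/N\rceil,\min\{N,n/(km)\})\pm O(m+N)$, where $\alpha$ is an inverse Ackermann function and the hidden constant is absolute. It follows that the number of phrases is $O(m+\sigma^k)$ over any fixed alphabet but not over large alphabets: that bound holds exactly when $\alpha(k,\sigma)$ is bounded.

**Keywords:** sequence prediction; alphabet size; Lempel–Ziv parsing; inverse Ackermann function

## 1. Introduction

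Shannon [1] observed in 1951 that a text can be recovered from a record of how a predictor fared on it, so a text that is easy to guess has a short description. Twenty-five years later, Lempel and Ziv [2] proposed measuring a sequence by the number $z$ of phrases needed to build it by copying from what has already been built. Their parse, usually called LZ77, is now a standard measure of repetitiveness. Lempel–Ziv methods have often been turned into predictors [3,4], recently by Kosoy [5], whose predictor makes $O(z\log n)$ mistakes on a sequence of length $n$. To study how the alphabet size $\sigma$ limits such guarantees, Gagie [6] defined the $k$th-order empirical predictability $P_k(S)$ of a sequence $S$, which is the success rate of the best static predictor using contexts of length $k$. We ask the converse question: if that predictor makes only $m$ mistakes, how large can $z$ be?

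The known bounds on $z$ in terms of empirical entropy [7] have additive terms that grow nearly linearly with $n$, and Gańczorz [8] showed that such terms are necessary in general. They therefore say little when mistakes are rare. A better route is through the Burrows–Wheeler Transform of the reversal of $S$, in which the characters following each $k$-tuple are consecutive. As in Mäkinen and Navarro's entropy bound [9], this transform has $O(m+\sigma^k)$ runs, since each mistake adds at most two. By results of Navarro, Ochoa and Prezza [10], $S$ then has a parse with $O(m+\sigma^k)$ phrases if we may copy in both directions, and $z$ is larger by at most a logarithmic factor. That factor is necessary for general sequences [10]. We show that for predictable sequences the right factor is an inverse Ackermann function, and we find its leading constant.

The function arises because correctly predicted stretches are essentially paths in a forest, and copying them resembles path compression. We adapt Tarjan's upper and lower bounds for set union [11]. Once the forest is identified, algorithms for products along paths [12,13] would also give an inverse Ackermann upper bound, up to a constant factor. The closest work we know in compression is by Shibata, Nakashima, Yamaguchi and Inenaga [14], who used Chazelle and Rosenberg's lower bound for range products [15] to prove an inverse Ackermann gap between grammars and a restricted Lempel–Ziv parse. That gives no superlinear lower bound on $z$, because their hard sequences have linear-size LZ77 parses.

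Section 2 gives the definitions. In Section 3 we prove that $z\le am+O(m+N)$, where $N=\sigma^k/k$ and $a=\alpha(\lceil m/N\rceil,\min\{N,n/(km)\})$. In Section 4 we prove that $z\ge am-O(m+N)$ in the worst case, for every alphabet size $\sigma\ge2$ and context length $k\ge1$, and we deduce when $z=O(m+\sigma^k)$. The lower bound is informative only when $a$ exceeds an absolute constant, so its interest is theoretical.

## 2. Mistakes and Phrases

Let $S[1\ldots n]$ be a string over $\Sigma=\{0,\ldots,\sigma-1\}$. An order-$k$ predictor is a function $f:\Sigma^k\to\Sigma$. It makes a mistake at position $j>k$ if $S[j]\ne f(S[j-k\ldots j-1])$. We write $m_k(S)$ for the fewest mistakes made by any such predictor. In Gagie's notation,

$$m_k(S)=n\,(1-P_k(S)).$$

A *phrase* is a substring that is a single character or has another occurrence starting earlier; the two occurrences may overlap. We write $z(S)$ for the fewest phrases into which $S$ can be cut, which is the number in the greedy LZ77 parse [2]. For example, if $S=\mathsf{MISSISSIPPI}$ then the best order-1 predictor makes one mistake after $\mathsf I$, two after $\mathsf S$ and one after $\mathsf P$. Thus $m_1(S)=4$ and $P_1(S)=7/11$. The greedy parse is $\mathsf{M|I|S|S|ISSI|P|P|I}$, so $z(S)=8$.

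Call an interval of at least two positions *new* if the string it holds has no occurrence starting earlier. Let $\nu(S)$ be the largest number of pairwise disjoint new intervals. No phrase contains a new interval, so $z(S)\ge\nu(S)$.

We use the following version of Ackermann's function, in which a parenthesized superscript denotes iteration:

$$A_0(y)=y+1,\qquad A_{i+1}(y)=A_i^{(y+1)}(y).$$

Thus $A_1(y)=2y+1$ and $A_2(y)=(y+1)2^{y+1}-1$. For integers $y\ge1$, the value $A_i(y)$ increases with both $i$ and $y$, and

$$A_{i+1}(y)\ge A_i(A_i(y)),\qquad A_i(y)\ge2^iy. \tag{1}$$

Define $\alpha(t,x)=\min\{i\ge1:A_i(t)\ge x\}$. Throughout, $\sigma\ge2$, $k\ge1$, $m\ge1$ and $n>k$ are integers, and

$$N=\frac{\sigma^k}{k},\qquad t=\left\lceil\frac mN\right\rceil,\qquad x=\min\left\{N,\frac n{km}\right\},\qquad a=\alpha(t,x). \tag{2}$$

Logarithms are binary, and all constants hidden by $O(\cdot)$ are absolute. We also use König's theorem that the edges of a bipartite multigraph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings.

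## 3. Upper Bound

We begin with a problem about forests. Suppose we have a list of $q$ upward paths in a rooted forest with $E$ edges and height at most $h$. A *division* cuts each path into pieces, each of which is a single edge or is contained in an earlier path of the list. Let $d\ge1$ be an integer with $A_d(t)>t+h$. We will find a division with $dq+O(q+tE)$ pieces.

Discard isolated vertices, leaving $V\le2E$ vertices. The size of a vertex is the number of vertices in its subtree. Following [16], call an edge *heavy* if the child's size is more than half the parent's, and *light* otherwise. The heavy edges form vertex-disjoint paths. Let $\lambda(v)$ be the upper end of the first light edge above $v$, if there is one, and call the path from $v$ to $\lambda(v)$ the *segment* of $v$. Let $G$ be the forest with parent function $\lambda$, and let the *rank* of a vertex be its height in $G$. Ranks are at most $h$.

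At most $V/2^{r-1}$ vertices have rank $r\ge1$. To see this, note that $\lambda$ at least doubles sizes, so a vertex of rank $r-1$ has size at least $2^{r-1}$. Each vertex $w$ of rank $r$ therefore has a child of size at least $2^{r-1}$ joined to it by a light edge. Every vertex in that child's subtree is a proper descendant of $w$ in $G$, so it has rank less than $r$. The subtrees obtained from different vertices $w$ of rank $r$ are therefore disjoint.

Each listed path consists of a *body*, which is a concatenation of segments, followed by a *tail* of heavy edges. Either may be empty. To cut the bodies, we keep a pointer $\rho(v)$ from each non-root vertex of $G$ to a proper ancestor in $G$. Initially $\rho(v)=\lambda(v)$. Whenever $\rho(v)\ne\lambda(v)$, the path from $v$ to $\rho(v)$ will lie in a path already processed.

For a non-empty body from $u$ to $w$, put $v_1=u$ and $v_{j+1}=\rho(v_j)$, stopping at the first $c$ for which $\rho(v_c)$ is $w$ or is above $w$. Cut the body at $v_2,\ldots,v_c$. Each of the $c$ parts is a segment or lies in an earlier path. Then set $\rho(v_j)=w$ for all $j<c$. Pointers only move upward.

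We count the parts using the level argument for path compression [11,17]. Put $\kappa(v)=t+\operatorname{rank}(v)$, and let the *level* of $v$ be the largest $i$ with $\kappa(\rho(v))\ge A_i(\kappa(v))$. Levels never decrease, and they lie in $\{0,\ldots,d-1\}$ because $A_d(t)>t+h$. Call a vertex *low* if its rank is at most $d$.

If $w$ is low then $c\le d$. Otherwise, exempt $v_c$ and, among $v_1,\ldots,v_{c-1}$, the last low vertex and the last vertex of each level. This exempts at most $d+2$ vertices. Charge one unit to each of the others.

A charged low vertex pointed to a low vertex and now does not, so it is never charged again. If any charged vertex $v$ has level $i$, then some later $v'$ among $v_1,\ldots,v_{c-1}$ also has level $i$. Before the update,

$$\kappa(w)\ge\kappa(\rho(v'))\ge A_i(\kappa(v'))\ge A_i(\kappa(\rho(v))).$$

After $\kappa(v)$ charges at level $i$ we therefore have $\kappa(\rho(v))\ge A_i^{(\kappa(v)+1)}(\kappa(v))=A_{i+1}(\kappa(v))$, so the level has risen. Hence $v$ is charged at most $d\kappa(v)$ times. The number of parts is at most

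$$(d+2)q+V+\sum_{r>d}\frac V{2^{r-1}}\,r(t+r)=(d+2)q+O(tE).$$

It remains to divide the tails and those parts that are segments not contained in an earlier path. There are at most $V$ such segments, and each is a run of heavy edges followed by one light edge. We therefore have at most $q+V$ runs of heavy edges to divide, which we take in order.

Keep the heavy paths partitioned into subpaths, initially single edges. For each run, split the partition at the run's two ends, use the subpaths inside the run as its pieces, and then merge them. A piece with more than one edge lies in an earlier run, and that run belongs to an earlier path because runs from one path share no edges. A run using $c$ pieces changes the size of the partition by at most $3-c$. The runs thus use at most $E+3(q+V)$ pieces altogether, and we have proved the following.

**Lemma 1** *If $d,t\ge1$ are integers and $A_d(t)>t+h$, then any list of $q$ upward paths in a forest with $E$ edges and height at most $h$ has a division with $dq+O(q+tE)$ pieces.*

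Now suppose $f$ makes at most $m$ mistakes on $S$. Then $S$ consists of its first $k$ characters, at most $m$ mispredicted characters, and at most $m+1$ correctly predicted stretches. Draw an edge labelled $f(w)$ from each $w\in\Sigma^k$ to the last $k$ characters of $wf(w)$. Each stretch is the label of a walk in this graph.

Every component has exactly one cycle. Choose a vertex $v$ on each cycle, and let $Y$ be the cycle's label read from $v$. Replace the edge leaving $v$ by a path through fresh vertices that spells $Y$. This gives a forest with at most $2\sigma^k$ edges, directed toward the roots. Each stretch is either the label of an upward path, or such a label ending in $Y$ followed by a prefix of $YYY\cdots$. That prefix is a single phrase, since it also occurs $|Y|$ positions earlier.

We next shrink the forest. Let $\ell=\lceil k/2\rceil$, and call a string *short* if its length is at most $\ell$. For some residue modulo $\ell$, at most $2\sigma^k/\ell\le4N$ non-root vertices have depth congruent to that residue. Join each vertex of such a depth to its $\ell$th ancestor, if it has one, by an edge labelled with the corresponding $\ell$ characters. This gives a forest $F$ with at most $4N$ edges. Each stretch now consists of at most two short strings, one upward path in $F$ and one further phrase. The paths in $F$ have total length at most $2n/k$.

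Let $y=A_a(t)$, so $y\ge\max\{x,a,t\}$, and let $h=4y^2$. If $x=N$ then $F$ already has height at most $h$. Otherwise $x=n/(km)$. In that case, for some residue modulo $h$, the paths pass through vertices with depth congruent to that residue at most

$$\frac{2n}{kh}=\frac{2mx}{h}\le\frac ma$$

times, not counting endpoints. Cut the paths at these places, and move the children of each vertex of such a depth to a fresh root. In either case we have at most $m+1+m/a$ paths in a forest with at most $4N$ edges and height at most $h$.

By (1),

$$A_{a+2}(t)\ge A_2(y)\ge4y(y+1)-1>t+h,$$

so Lemma 1 applies with $d=a+2$. Since $tN\le m+N$ and $a=O(N)$, it gives $am+O(m+N)$ pieces. Each piece spells a phrase or a short string. A short string is itself a phrase except at its first occurrence, where we spell it out character by character. This costs at most $\sum_{j\le\ell}j\sigma^j\le2\ell\sigma^\ell=O(N)$ extra phrases. Finally, the first $k$ characters cost $k=O(N)$ phrases.

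**Theorem 1** *With the notation (2), every $S\in\Sigma^n$ with $m_k(S)\le m$ satisfies $z(S)\le am+O(m+N)$.*

In particular, if the error rate $\epsilon=1-P_k(S)$ is positive, then $z(S)\le\epsilon n\,\alpha(1,1/\epsilon)+O(\epsilon n+\sigma^k/k)$.

## 4. Lower Bound

Tarjan [11] proved his lower bound for set union by recursively stacking binary trees. We use the same recursion, but must deal with three further difficulties:

- a parser can copy any part of any earlier path;
- moving from one path to the next must cost essentially one mistake, to preserve the leading constant;
- the result must fit into contexts of length exactly $k$ over $\Sigma$ while wasting only a constant factor of their capacity, since $\alpha(\lceil m/N\rceil,x)$ is very sensitive to $N$.

Define $h(0,s)=h(i,0)=0$ and, for $i\ge1$,

$$h(i,s+1)=h(i,s)+1+h\bigl(i-1,2^{h(i,s)+1}\bigr).$$

We construct a list of upward paths in the complete binary tree of height $h(i,s)$ with these properties:

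- **(a)** every path starts at a leaf, and exactly $s$ paths start at each leaf;
- **(b)** paths with the same last vertex are consecutive;
- **(c)** every path has $i$ edge-disjoint subpaths, each with at least one edge, none of which is contained in an earlier path.

If $i=0$ or $s=0$, take $s$ one-vertex paths. For $(i,s+1)$, let $L=2^{h(i,s)}$. Take the tree for $(i-1,2L)$, and below each of its leaves hang two copies of the tree for $(i,s)$. First list the paths of the copies, one copy at a time. Then list the paths of the top tree, in order, extending the $j$th path that starts at $v$ downward to the $j$th of the $2L$ leaves below $v$.

Properties (a) and (b) are preserved, as is (c) for the paths in the copies. An extended path inherits $i-1$ subpaths from the top tree. Its extension is one more, because no earlier path contains both its starting leaf and $v$.

We also claim that $h(i,s)\le A_{i+2}(3s)$ for $s\ge1$. This is clear for $i=0$. For $i\ge1$, put $B=A_{i+1}$. If $h(i,s)\le y$ and $y\ge3$, then $3\cdot2^{y+1}\le B(y)$, so by induction on $i$,

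$$h(i,s+1)\le y+1+B(B(y))\le B^{(3)}(y).$$

Hence $h(i,s)\le B^{(3s)}(3)\le A_{i+2}(3s)$.

To move cheaply between paths, we interleave lists of very different sizes. Fix integers $i\ge80$ and $T\ge3i$. Put $s_1=T$ and, for $1\le j\le i$,

$$L_j=2^{h(i,s_j)}\ge2,\qquad s_{j+1}=s_jL_j.$$

Let $R=s_{i+1}$. *Layer $j$* consists of $R/s_{j+1}$ disjoint copies of the tree for $(i,s_j)$. It has $R/s_j$ leaves and fewer than $2R/s_j$ vertices. Concatenating the copies' lists gives $R$ paths $p_{j,1},\ldots,p_{j,R}$. Treat the vertices of all the layers as distinct characters, add a character $\#$, and let

$$W=\prod_{r=1}^R\bigl(\#\,p_{i,r}\,p_{i-1,r}\cdots p_{1,r}\bigr),\qquad M=(i+1)R.$$

The predictor that guesses each vertex's parent makes fewer than $M$ mistakes on $W$. Adjacent characters from the same layer always belong to the same path. By (c), therefore, $W$ has $i^2R\ge(i-1)M$ new intervals, any two of which share at most an endpoint. Each $p_{j,r}$ has at most $L_j$ vertices, so $|W|\le R(1+\sum_jL_j)\le R^2$.

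Let $D$ be the number of distinct pairs of adjacent characters in $W$. Fewer than $2R/s_j$ of them are edges of layer $j$, and at most $3R/T$ involve $\#$. The rest join the end of some $p_{j+1,r}$ to the start of $p_{j,r}$. By (b), the range of $r$ splits into at most $3R/s_{j+1}$ intervals on each of which both the last vertex of $p_{j+1,r}$ and the tree containing $p_{j,r}$ are constant. Each such interval contributes at most $L_j$ pairs. Hence

$$D\le\frac{3R}T+\sum_{j=1}^i\frac{5R}{s_j}\le\frac{13R}T.$$

Call a string *narrow* if each character has at most two distinct successors and at most two distinct predecessors in it. To make $W$ narrow, give each character $v$ a chain of fresh characters, in the following order: an *entry* for each pair $uv$ occurring in $W$, then two characters $v^-$ and $v^+$, then an *exit* for each pair $vw$ occurring in $W$. The exit for $v$'s parent, if there is one, comes last.

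Replace each occurrence of $v$ between $u$ and $w$ by the part of its chain from the entry for $uv$ to the exit for $vw$. For the first character of $W$ start at $v^-$, and for the last stop at $v^+$. Call the result $U$. It is narrow. Its first character has at most one predecessor and its last has at most one successor, so any concatenation of copies of $U$ over disjoint alphabets is also narrow.

To predict $U$, guess the next character of the current chain or, at the last exit, the entry for the same pair. This errs only where the parent predictor errs on $W$. A new interval of $W$ from $u$ to $v$ gives a new interval of $U$ from the corresponding $u^+$ to the corresponding $v^-$, and these intervals are disjoint. The number of distinct characters in $U$ is at most $2D+2(D+1)\le78R/T\le M/T$.

Finally, $|U|\le(2D+2)|W|\le R^3$. With $B=A_{i+2}$ we have $h(i,s_j)\le B(3s_j)\le B^{(2)}(s_j)$, so $s_{j+1}\le B^{(3)}(s_j)$. Thus $|U|\le B^{(3i+1)}(T)\le A_{i+3}(T)$.

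**Lemma 2** *For all integers $i\ge80$ and $T\ge3i$, there are an integer $M$ and a string $U$ with at most $M/T$ distinct characters such that $m_1(U)<M$, $\nu(U)\ge(i-1)M$ and $|U|\le A_{i+3}(T)$. Every concatenation of copies of $U$ over disjoint alphabets is narrow.*

To simulate narrow strings over $\Sigma$, we need a standard fact about routing. It comes from the rearrangeability of Beneš networks [18] (see also [19]), and we include the proof. A *sweep* on $\Sigma^b$ overwrites coordinates $1,\ldots,b$ in turn, each with some function of the current tuple. We claim that every permutation $\pi$ of $\Sigma^b$ is a composition of six sweeps.

First, $\pi$ can be computed by overwriting coordinates in the order $1,\ldots,b,\ldots,1$. This is clear for $b=1$. For $b>1$, form a bipartite multigraph with an edge from $w[2\ldots b]$ to $\pi(w)[2\ldots b]$ for each $w\in\Sigma^b$. It is $\sigma$-regular, so it splits into perfect matchings indexed by $\Sigma$. Overwrite the first coordinate with the index of the matching containing $w$'s edge. Apply that matching to the other coordinates, by induction. The current tuple now determines $w$, so we can overwrite the first coordinate with $\pi(w)[1]$.

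The first half of this computation is a sweep. The second half is a sweep preceded and followed by reversal of the tuple. Reversal takes two sweeps, which act on each pair of mirror-image coordinates as $(u,v)\mapsto(u+v,u)\mapsto(v,u)$ modulo $\sigma$. This makes six sweeps in all.

Now suppose $N$ exceeds a sufficiently large absolute constant. We will choose integers $Q$ and $J$ and encode up to $J$ narrow strings $W_1,W_2,\ldots$, each with at most $Q$ distinct characters. Each encoding consists of *blocks* of length $k$, which carry a *tag* identifying the string. The string $S$ is the concatenation of the encodings. Let $f_r$ be an optimal order-1 predictor for $W_r$.

Suppose first that $k\le40$, so we may assume $\sigma\ge80$. Choose disjoint subalphabets $\Sigma_1,\ldots,\Sigma_k$ of size $Q=\lfloor\sigma/k\rfloor$, and let $J=Q^{k-1}$. Then $Q=\Omega(\max\{\sigma,k\})$ and $QJ=\Omega(N)$. Give each $W_r$ its own tag from $\Sigma_2\times\cdots\times\Sigma_k$, rename its characters into $\Sigma_1$, and write the tag after each character.

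Any $k$ consecutive characters of an encoding reveal the position in the block, the tag and the latest character of $W_r$. Outside the first block of each encoding, a single order-$k$ predictor can therefore err only where $f_r$ does. An earlier occurrence of a string of whole blocks from one encoding must be aligned with the blocks and have the same tag. Disjoint new intervals therefore give disjoint new intervals of $S$.

Suppose instead that $k>40$. We synchronize with a marker, as in Gilbert's codes [20]. Let $\theta=\lfloor\sigma/2\rfloor/\sigma\in[1/3,1/2]$ be the fraction of characters that are odd. Let $c$ be the least integer with $\theta^c\le1/(2k)$. Then $c\ge5$, $2c+12\le k$ and $\theta^c>1/(6k)$. Put $b=c-1$ and $Q=\sigma^b$. Since $\sigma\ge1/\theta$, we have $Q\ge\max\{\sigma,2k/3\}$.

A block has five parts, each followed by one even character:

- a *marker* of $c$ odd characters;
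- a *head* of four characters;
- a *field* of $b$ arbitrary characters;
- a *foot* of four characters;
- a *filler* of $k-2c-12$ characters, with no $c$ consecutive odd ones.

Each character of the head and foot has the form $2y+\beta$, where $0\le y<\lfloor\sigma/2\rfloor$ and $\beta$ is a bit. The tag is everything except the field and these eight bits. A union bound shows that at least half of all strings of the filler's length are allowed as fillers. The number $J$ of tags therefore satisfies

$$QJ\ge\frac{\sigma^k\theta^{c+8}}{64}=\Omega(N).$$

The head's four bits store a pair $(e,s)\in\{0,1\}\times\{1,\ldots,6\}$, using one bit for $e$. The foot stores the same pair.

Give each $W_r$ its own tag, and rename its characters into $\Sigma^b$. Since $W_r$ is narrow, its pairs of adjacent characters split into two matchings. Extend these to permutations $\pi_0$ and $\pi_1$ of $\Sigma^b$, and fix six sweeps for each. Encode the first character of $W_r$ by a block with that character as its field and with pair $(0,6)$. If $v'$ follows $v$ and $vv'$ is in matching $e$, encode $v'$ by six blocks with pairs $(e,1),\ldots,(e,6)$. Their fields are the results of applying the successive sweeps for $\pi_e$ to $v$. The fields of the blocks with $s=6$ thus spell $W_r$.

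Consider predicting position $j$ of a block that is not the first in its encoding. The context consists of positions $j,\ldots,k$ of the previous block and positions $1,\ldots,j-1$ of the current one. It is a rotation of a string with the block format and the same tag. Read cyclically, such a string has just one run of $c$ odd characters, namely the marker. The context therefore determines $j$, the tag and $r$. The only characters not fixed by the tag are predicted as follows.

- In the head, we can see the previous field and foot. If that foot holds $(e,s)$ with $s<6$, the new pair is $(e,s+1)$. Otherwise the previous field is a character $v$ of $W_r$, and the new pair is $(e',1)$. We guess that $e'$ is the matching containing $vf_r(v)$, guessing arbitrarily if neither does. Only the character storing $e'$ can be mispredicted, and only when $f_r$ errs.
- In the field, the current head identifies the sweep, and the context contains the partly overwritten tuple. These determine the next character.
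- In the foot, we copy the bits from the head.

Map a new interval of $W_r$ to the interval of $S$ running from the block with $s=6$ for its first character through the block with $s=6$ for its last. Disjoint intervals have disjoint images. An earlier occurrence of an image would begin with $c$ odd characters, and so would begin at a block boundary. It would have the same tag, so its blocks with $s=6$ would spell an earlier occurrence in $W_r$. The images are therefore new.

In both cases we allow $k$ mistakes for the first block of each encoding after the first. The first block of $S$ is free.

**Lemma 3** *There is an absolute integer constant $C\ge2$ such that, if $N\ge C$, then there are integers $Q\ge\max\{\sigma,k\}/C$ and $J\ge N/(CQ)$ with the following property. For any narrow strings $W_1,\ldots,W_j$ with $1\le j\le J$, each with at most $Q$ distinct characters, there is a string $S$ over $\Sigma$ with*

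$$k\le|S|\le6k\sum_r|W_r|,\qquad m_k(S)\le(j-1)k+\sum_rm_1(W_r),\qquad\nu(S)\ge\sum_r\nu(W_r).$$

We can now prove that some $S\in\Sigma^n$ with $m_k(S)\le m$ has $z(S)\ge am-O(m+N)$. This is trivial if $a$ is at most an absolute constant, so assume $a$ is large. Then $x$ and $N$ are also large, since $N\ge x>A_{a-1}(t)$.

Apply Lemma 2 with $i=a-6$ and $T=2Cit$. We have $T\le2^{i+3}t\le A_{i+3}(t)$, so (1) gives $|U|\le A_{i+4}(t)$. Writing $y=A_{i+4}(t)$,

$$x>A_{i+5}(t)\ge A_{i+4}(y)\ge2^{2^y}.$$

Hence $|U|\le\log\log x$. Also $\log x\le k\log\sigma\le(CQ)^2$, so $|U|\le Q$. Note too that $(i-1)M\le\nu(U)\le|U|\le N$.

Let $V\le M/T$ be the number of distinct characters in $U$, and put $g=\lfloor Q/V\rfloor$. Since $V\le Q$, we have $g\ge Q/(2V)$, so

$$gM\ge QT/2=CitQ.$$

Let $u=\lfloor(1-1/i)m/M\rfloor$. If $u=0$ then $m<2M$, so $am=O(N)$ and there is nothing to prove. Otherwise take $u$ copies of $U$ over disjoint alphabets, and concatenate them in groups of at most $g$ to form $j=\lceil u/g\rceil$ narrow strings. We have $j\le J$ because $JgM\ge itN\ge m\ge uM$.

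Lemma 3 now gives a string $S$. Allowing one mistake at each junction between copies,

$$m_k(S)\le uM+\frac{ku}g\le uM\left(1+\frac k{CiQ}\right)\le uM\left(1+\frac1i\right)\le m.$$

Its length is at most $6km\log\log x\le kmx\le n$. Extend it to length $n$ by appending the guesses of its optimal predictor. This adds no mistakes and destroys no new intervals, so

$$z(S)\ge u(i-1)M\ge(i-2)m-(i-1)M\ge(a-8)m-N.$$

Together with Theorem 1, this gives our main result.

**Theorem 2** *For all integers $\sigma\ge2$, $k\ge1$, $m\ge1$ and $n>k$, with $N=\sigma^k/k$, the maximum of $z(S)$ over all $S\in\Sigma^n$ with $n(1-P_k(S))\le m$ is*

$$m\,\alpha\!\left(\left\lceil\frac mN\right\rceil,\ \min\left\{N,\frac n{km}\right\}\right)\pm O(m+N).$$

Finally, we compare this with the $O(m+\sigma^k)$ phrases that suffice when copying is allowed in both directions. Let $a_0=\alpha(k,\sigma)$ and $y=A_{a_0}(k)\ge\max\{\sigma,k\}$. By (1),

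$$A_{a_0+3}(k)\ge A_2(A_2(y))\ge y^y\ge N.$$

If $t\ge k$, it follows that $a\le a_0+3$. If $t<k$, put $j=a_0+3+\lceil\log(k/t)\rceil$. Then $A_{j+1}(t)\ge A_j(A_j(t))\ge A_j(k)\ge N$, so $a\le a_0+5+\log(k/t)$. Moreover, $m\log(k/t)\le tN\log(k/t)\le\sigma^k$. In both cases $am\le a_0m+O(m+\sigma^k)$. We apply Theorem 1 with $m=\max\{1,m_k(S)\}$, noting that $a_0\le\sigma$.

Conversely, if $m=\sigma^k$ and $n\ge kmN$, then $t=k$ and $x=N\ge\sigma$. Hence $a\ge a_0$, and Theorem 2 supplies a matching sequence.

**Corollary 1** *For all $\sigma\ge2$ and $k\ge1$, every $S$ satisfies $z(S)\le\alpha(k,\sigma)\,m_k(S)+O(m_k(S)+\sigma^k)$, and some $S$ with $m_k(S)\le\sigma^k$ satisfies $z(S)\ge(\alpha(k,\sigma)-O(1))\,\sigma^k$. The bound $z(S)=O(m_k(S)+\sigma^k)$ therefore holds uniformly over a family of pairs $(\sigma,k)$ if and only if $\alpha(k,\sigma)$ is bounded on that family. In particular, it holds for every fixed alphabet and fails for every fixed context length as $\sigma$ grows.*
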